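# Sharp Capacity Scaling of Muon Beyond the First Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Nichani, Wu, Bietti and Lee proved that one step of a stabilized Muon update stores about $d^{1+1/(2\alpha)}$ facts in a $d\times d$ linear associative memory with Gaussian embeddings and frequencies $p_i\asymp i^{-\alpha}$. We extend their theorem to the training trajectory. After $t$ steps on the cross-entropy loss with batch size $B$, Muon recovers the top $\widetilde\Theta(\min\{d^{2-(1-1/(2\alpha))^t},B^{1/\alpha}\})$ facts. Those authors obtained this rate for a thresholded approximation of the gradient and conjectured it for the true iterates. We also allow a growing horizon, and show that $O(\log\log d)$ steps reach the optimal capacity up to a polylogarithmic factor. For a fixed horizon and large batches, we prove the same rate, with a matching converse, for the exact polar map. The proof finds Gaussian noise inside the gradient and uses it to decouple each fact from the trajectory by a change of measure.

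## 1 Introduction

Muon [2] replaces the gradient of a weight matrix by an approximation of its polar factor. Linear associative memory [3, 4] is a simple model in which the benefit of this operation can be measured. A matrix $W\in\mathbb R^{d\times d}$ is trained to match $N$ input embeddings to their outputs, and one counts the pairs it retrieves.

The main theorem of Kim et al. [1, Theorem 4.1] treats Gaussian embeddings and frequencies $p_i\asymp i^{-\alpha}$ with $\alpha>1$. It shows that a single stabilized Muon step recovers about $d^{1+1/(2\alpha)}$ items, far more than the dimension. The proof uses the fact that the first gradient is essentially a sum of independent rank-one matrices.

This independence is lost after one step, because the weight of each item in the gradient then depends on every embedding. Kim et al. therefore study later steps with a modified gradient, from which a predetermined set of items is deleted [1, Theorem 5.4]. They conjecture that the true iterates have the same rates. We prove this.

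**Theorem 1.1** (Informal version of Theorem 4.1 and Corollaries 4.2, 4.3). *On the true cross-entropy loss, $t$ steps of stabilized Muon recover the top $\widetilde\Theta(\min\{d^{2-(1-\frac1{2\alpha})^t},B^{1/\alpha}\})$ items. With large batches, $2\alpha\log\log d+O(1)$ steps recover $d^2/\operatorname{polylog}d$ items.*

The stabilized update has a parameter that is retuned at each step. The experiments on this model in [1] use the polar map, which has no such parameter. Our second result covers that algorithm.

**Theorem 1.2** (Informal version of Theorem 4.4). *With the exact polar map, a constant learning rate and large batches, the recovery threshold after any fixed number $t$ of steps is $\widetilde\Theta(d^{2-(1-\frac1{2\alpha})^t})$.*

These results strengthen the one-step theorem in three ways.

1. **Later steps are covered without approximating the gradient.** The one-step theorem is the case $t=1$, where we also gain a factor $(\log d)^2$.
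2. **Stabilization can be removed.** The polar map adapts by itself to the shrinking scale of the gradient.
3. **The bounds are two-sided.** We determine the loss up to constants for the stabilized update, and up to logarithms for the polar update.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and outlines the argument. The appendices contain the proofs.

## 2 Related Work

**Associative memory and storage capacity.** A linear memory with random embeddings can hold $\widetilde\Theta(d^2)$ facts [4]. Barnfield et al. [5] proved that the threshold for retrieving $n$ facts is $d^2=2n\log n$, a value also predicted in [6]. These results concern the existence of a good matrix, and do not say how quickly an optimizer finds one.

**Theoretical analyses of Muon.** The closest work is [1]. The model, the multi-step exponent and the picture of learned items leaving the gradient all come from that paper. So do two devices we use: adding one rank-one term back into the gradient, and writing the update as an integral of resolvents. The analyses in [7, 8, 9] assume orthonormal embeddings. The paper [10] treats anisotropic Gaussian embeddings for a single step.

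**Decoupling techniques.** A leave-one-out analysis of a regularized minimizer in this model appears in [5]. Our argument instead applies Girsanov's theorem to a shifted process, an idea due to [11] and developed in [12]. Transferring concentration through a bounded divergence is familiar from adaptive data analysis [13], and using other data points as noise appears in noiseless privacy [14]. What we add is a way to extract fresh noise for every step from one fixed set of embeddings, together with a shift small enough for that noise to absorb.

## 3 Setting: Associative Memory

**Linear associative memory.** Let $u_i,v_i$, $i\in[N]$, be independent $\mathcal N(0,I_d/d)$ vectors. Let $p_i\asymp i^{-\alpha}$ be a probability vector, with $\alpha>1$. The predictions and the population loss are

$$\hat p_W(j\mid i)=\frac{\exp(u_j^\top Wv_i)}{\sum_l\exp(u_l^\top Wv_i)},\qquad \mathcal L(W)=-\sum_ip_i\log\hat p_W(i\mid i).$$

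The matrix $W$ *recovers* item $i$ if $u_i^\top Wv_i>\max_{j\ne i}u_j^\top Wv_i$. Step $t$ draws a fresh batch of $B$ samples from $p$, with empirical frequencies $q^t$. We allow $B=\infty$, meaning $q^t=p$. The negative gradient on this batch is

$$G_t(W)=\sum_iq_i^t\Big(u_i-\sum_j\hat p_W(j\mid i)u_j\Big)v_i^\top .$$

**Muon.** Let $h_\lambda(z)=z/\sqrt{z^2+\lambda^2}$ act on singular values, with $h_0(0)=0$. Thus $h_0$ is the polar map. As in [1], there is no momentum:

$$W_0=0,\qquad W_{t+1}=W_t+\eta\,h_{\lambda_t}(G_t(W_t)),\qquad \hat p_t:=\hat p_{W_t}.$$

**Scales.** Throughout, $N=\operatorname{poly}(d)$ and $L=\log N\asymp\log d$. Constants may depend on $\alpha$ and on the constants in the assumptions on $p$ and $N$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. Put

$$\theta=1-\frac1{2\alpha},\qquad d_\infty=\frac{\eta^2d}{L^4},\qquad d_t^\star=d_\infty\Big(\frac d{d_\infty}\Big)^{\theta^t}.$$

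If $\eta=\widetilde\Theta(\sqrt d)$, then $d_t^\star=\widetilde\Theta(d^{2-\theta^t})$. A sequence $d_0=d,d_1,\dots,d_T$ is *$K$-admissible* if

$$Kd_t\le d_{t+1}\le d_\infty^{1-\theta}d_t^\theta\qquad(0\le t<T).$$

The sequence $d_t^\star$ attains the upper bound. For an admissible sequence we set $\bar\lambda_t=\eta\,d_{t+1}^{-\alpha}/L$.

## 4 Many Steps of Muon

### 4.1 Multi-step recovery of stabilized Muon

**Theorem 4.1** (recovery along the true trajectory). *There are constants $K,C$ with the following property. Suppose $N\gtrsim d^{2\alpha+2}$, $\eta\le\sqrt d/L^3$ and $T\le L^{1/4}$. Let $(d_t)$ be $K$-admissible, let $B\ge KLd_T^\alpha$, and take $\lambda_t=\bar\lambda_t$. With high probability, for all $1\le t\le T$:*

1. *$1-\hat p_t(i\mid i)\le C(i/d_t)^\alpha$ for every $i$. In particular, all items $i<(2C)^{-1/\alpha}d_t$ are recovered.*
2. *$\hat p_t(i\mid i)\le N^{-1/2}$ for every $i\ge Cd_t$.*
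3. *$C^{-1}Ld_t^{1-\alpha}\le\mathcal L(W_t)\le CLd_t^{1-\alpha}$.*

The condition on $N$ is the one in [1, Theorem 4.1]. For a fixed horizon, every batch size can be handled.

**Corollary 4.2** (the conjectured rates). *Fix $T$. Suppose $N\gtrsim d^{2\alpha+2}$ and $\sqrt d/\operatorname{polylog}d\le\eta\le\sqrt d/L^3$. For every $B$ there are*

$$d_t\asymp\min\{d_t^\star,(B/L)^{1/\alpha}\},\qquad\lambda_t=\widetilde\Theta(d_{t+1}^{-\alpha}\sqrt d),$$

*such that, with high probability, $W_t$ recovers all items $i\le d_t$ and $\mathcal L(W_t)\lesssim Ld_t^{1-\alpha}$ for all $1\le t\le T$. The constants may depend on $T$.*

With $\eta\asymp\sqrt d/(\log d)^4$, this is the conclusion of [1, Theorem 5.4] for the true iterates, which is the first assertion of the conjecture in [1, Section 5.2]. With $T=1$ and $\eta=\sqrt d/L^3$, it gives

$$d_1\asymp\min\big\{d^{1+\frac1{2\alpha}}(\log d)^{-5/\alpha},\ (B/\log d)^{1/\alpha}\big\}.$$

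The first term is $(\log d)^2$ times the one in [1, Theorem 4.1].

**Corollary 4.3** (near-optimal capacity). *Suppose $N\gtrsim d^{2\alpha+2}$, $B\ge d^{2\alpha}$ and $\eta=\sqrt d/L^3$. Take $d_t=d_t^\star$ and $\lambda_t=\bar\lambda_t$. For some $T\le2\alpha\log\log d+O(1)$, with high probability $W_T$ recovers the top $\Omega(d^2/(\log d)^{10})$ items.*

By [5, Theorem 1], with high probability no matrix recovers more than the top $O(d^2/\log d)$ items.

### 4.2 Multi-step recovery with the polar map

**Theorem 4.4** (no stabilization). *Fix $T$ and suppose $N\gtrsim d^{2\alpha+2+T}$. There are constants $A_0,C'$, depending on $T$, such that the following holds for each fixed $A\ge A_0$. Let $\eta=\sqrt d/L^A$, $d_t=d_t^\star$ and $B\ge L^{2A}d_T^\alpha$. Choose any deterministic $\lambda_t\in[0,\bar\lambda_t]$, for example $\lambda_t\equiv0$.*

*Then conclusions 1–3 of Theorem 4.1 hold with high probability, with $C=L^{C'}$. Moreover, for $1\le t\le T$, any given item $k\ge L^{2A}d_t$ is recovered by $W_t$ with probability $o(1)$.*

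Thus lowering $\lambda_t$ all the way to zero leaves the exponent $2-\theta^t$ unchanged.

### 4.3 Proof sketch of Theorems 4.1 and 4.4

A direct leave-one-out argument would compare the runs with and without item $k$. The available Lipschitz bound for one step is about $(d_{t+1}/d_t)^\alpha$, typically a power of $d$, which is too weak for this comparison. We compare distributions instead.

**Finding noise in the gradient (Appendix A).** For each step $t$, reserve a block $J_t$ of items with ranks somewhat above $d_t$. They are almost entirely unlearned before that step and fully learned after it. Their gradient weights are therefore deterministic up to tiny errors. Given the input embeddings, the blocks contribute jointly Gaussian terms, and these contain an independent isotropic noise matrix for each step.

**Removing one item (Appendix A).** Subtract the term of item $k$ from each gradient *of the same run*. The resulting sequence follows the dynamics without $k$, plus a drift. A change of measure absorbs the drift into the noise. If $k$ has accumulated logit $S$, the divergence paid is $\widetilde O(1+S^2)$. Concentration bounds for independent $(u_k,v_k)$ then hold with logit errors $\widetilde O((1+S)\eta/\sqrt d)$.

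**Adding the item back (Appendix B).** Woodbury's identity gives the direct effect of item $k$. For the polar map we also need control down to the smallest singular value. The same noise supplies it.

**Closing the induction (Appendix C).** The logit estimates show that every item has gradient weight at most about $d_t^{-\alpha}$ at step $t$. This bounds the next drift. The tiny errors made on the reserved blocks are removed at the end.

## 5 Conclusion

The one-step capacity theorem extends to the true Muon trajectory with the exponents predicted in [1], for both the stabilized and the polar update. The conjecture in [1] has a second assertion, that Muon matches Newton's method throughout training, which we do not address. Our logarithmic exponents are not optimized. The polar result needs a fixed horizon and a vocabulary size whose degree grows with that horizon. Removing these restrictions, and reaching $d^2/\log d$ up to a constant, remain open.

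## Appendix A. Decoupling One Item

### A.1 Conventions and standard estimates

We prove Theorem 4.1 (the *stabilized case*) and Theorem 4.4 (the *polar case*) together, for large $d$. The notation $X\prec Y$ means:

- in the stabilized case, $X\le CY$, with $C$ independent of $t$ and $T$;
- in the polar case, $X\le L^CY$, with $C$ depending on $T$ but not on $A$.

In the polar case $A_0$ is chosen last. Write $h_t=h_{\lambda_t}$, and order singular values as $s_1\ge\dots\ge s_d$. Unmarked matrix norms are operator norms. Set

$$\omega_t=d_t^{-\alpha},\qquad\sigma_t=\omega_t\sqrt{d_t/d}.$$

Admissibility gives $d\le d_t\le d_\infty\le d^2$, hence $\eta\ge L^2$, and

$$\bar\lambda_t=\eta\omega_{t+1}/L\ge L\sigma_t,\qquad\sigma_t/\sqrt d\ge d^{-2\alpha}\gtrsim d^2/N.\tag{A.1}$$

In the polar case $\bar\lambda_t=L\sigma_t$, and $d_{t+1}/d_t$ is at least a positive power of $d$.

By Bernstein's inequality, with high probability, for all $i,n,t$,

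$$|q_i^t-p_i|\le p_i/2+CL/B,\qquad\sum_{i>n}q_i^t\lesssim n^{1-\alpha}+L/B.\tag{A.2}$$

We condition on such batches. Since $L/B\le\omega_T/K$, we have $q_i^t\asymp p_i$ for $i\le d_T$. The truncated weights $a_i^t=\min\{q_i^t,\omega_t\}$ satisfy $\|a^t\|_1\lesssim d_t\omega_t$.

Standard Gaussian estimates [15] show that, with high probability, all embeddings have norm at most $2$ and $\|\sum_ju_ju_j^\top\|\lesssim N/d$. For fixed weights $c_i\ge0$, with probability $1-e^{-\Omega(d)}$,

$$\Big\|\sum_ic_iu_iu_i^\top\Big\|+\Big\|\sum_ic_iv_iv_i^\top\Big\|\lesssim\|c\|_1/d+\|c\|_\infty .\tag{A.3}$$

For $c=a^t$ the right side is $O(d_t\omega_t/d)$. For $c=(q_i^0)_{i>d/4}$ it is $O(\sigma_0)$.

Finally, with high probability, for all $t<T$ and all matrices $X$,

$$\sum_ia_i^t(u_i^\top Xv_i)^2\lesssim L\omega_t\|X\|_F^2.\tag{A.4}$$

To see this, apply the matrix Chernoff inequality [16] to the matrices $a_i^t(u_i\otimes v_i)(u_i\otimes v_i)^\top$, truncated to $\|u_i\|,\|v_i\|\le2$. Each has norm at most $16\omega_t$, and the mean of their sum has norm at most $\|a^t\|_1/d^2\lesssim\omega_t$.

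### A.2 A surrogate trajectory and its noise

In the stabilized case, let $\beta$ be a large constant and choose $K$ large after $\beta$. In the polar case, let $\beta=L^{10}$. Define

$$J_r=\{i:\beta d_r<i\le2\beta d_r\},\qquad J_{<t}=\bigcup_{r<t}J_r,\qquad J=J_{<T}.$$

The blocks are disjoint and lie in $[1,d_T]$, so $|J|\le d^2$. With high probability, $\|\sum_{j\in J}u_j\|\lesssim d$ and $\|\sum_{j\notin J}u_j\|\lesssim\sqrt N$.

The surrogate starts at $\widetilde W_0=0$. Let $\tilde p_t(\cdot\mid i)$ be the softmax of $u_j^\top\widetilde W_tv_i$ over $j\notin J$, extended by zero on $J$. Set

$$\widetilde G_t=\sum_{i\notin J_{<t}}q_i^t\Big(u_i-\sum_j\tilde p_t(j\mid i)u_j\Big)v_i^\top,\qquad\widetilde W_{t+1}=\widetilde W_t+\eta h_t(\widetilde G_t).$$

Lemma C.3 will show that $\|W_t-\widetilde W_t\|_F=o(1)$.

**Lemma A.1** (fresh noise). *Let $J'\subseteq J$ omit at most two items, and put $Y_t=\sum_{i\in J'\setminus J_{<t}}q_i^tu_iv_i^\top$. Outside an event of probability $e^{-\Omega(d)}$ determined by $(v_i)_{i\in J'}$, and conditionally on these vectors,*

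$$(Y_t)_{t<T}\overset{\rm law}=(Y_t'+\nu_tZ_t)_{t<T},\qquad\nu_t=c\beta^{1/2-\alpha}\sigma_t .$$

*Here $c>0$ is a constant. The matrices $Z_t$ have i.i.d. $\mathcal N(0,1/d)$ entries and are independent of one another and of $Y'$.*

*Proof.* Outside such an event, for each $r$, all singular values of $[v_i]_{i\in J'\cap J_r}$ are of order $\sqrt{\beta d_r/d}$. The rows of $[Y_0\ \cdots\ Y_{T-1}]$ are conditionally i.i.d. centered Gaussian vectors. Their variance in a direction $(x_0,\dots,x_{T-1})$ is $d^{-1}\sum_rf_r^2$, where

$$f_r^2=\sum_{i\in J'\cap J_r}\Big(\sum_{t\le r}q_i^t\langle v_i,x_t\rangle\Big)^2.$$

Put $z_t=\beta^{1/2-\alpha}\sigma_t\|x_t\|$. Since $q_i^t\asymp(\beta d_r)^{-\alpha}$ on $J_r$, the triangle inequality gives

$$f_r\ge2cz_r-C\sum_{t<r}\frac{\sigma_r}{\sigma_t}z_t\ge2cz_r-C\sum_{t<r}K^{-(r-t)(\alpha-1/2)}z_t.$$

For large $K$, Young's convolution inequality yields $\|f\|_2\ge c\|z\|_2$. Hence the covariance of $Y$ dominates that of $(\nu_tZ_t)_t$. Let $Y'$ be Gaussian with the difference as its covariance. ∎

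Let $\mathcal E$ be the event that none of these exceptional events occurs. It has high probability.

### A.3 The change of measure

For each item $k$, define an accumulated signal $S_{k,t}$ recursively, starting from $S_{k,0}=0$. Call $k$ *active* at time $t$ if $S_{k,t}\le10L$, and *saturated* otherwise. Put $w_{k,t}=q_k^t(1-\tilde p_t(k\mid k))$ if $k$ is active and $k\notin J_{<t}$, and $w_{k,t}=0$ otherwise. Then set

$$G_{k,t}=\widetilde G_t-w_{k,t}u_kv_k^\top,\qquad\Delta_{k,t}=h_t(\widetilde G_t)-h_t(G_{k,t}),$$

$$\mu_{k,t}=u_k^\top\Delta_{k,t}v_k,\qquad S_{k,t+1}=S_{k,t}+\eta\mu_{k,t},\qquad W_{k,t}=\eta\sum_{r<t}h_r(G_{k,r}).$$

Let

$$\Phi_{k,t}(W)=\sum_{i\notin J_{<t}\cup\{k\}}q_i^t\log\sum_{j\notin J\cup\{k\}}e^{u_j^\top Wv_i}.$$

Define the drift $b_{k,t}$ and its cost $\kappa_{k,t}$ by

$$G_{k,t}=\sum_{i\notin J_{<t}\cup\{k\}}q_i^tu_iv_i^\top-\nabla\Phi_{k,t}(W_{k,t})+b_{k,t},\qquad\kappa_{k,t}=L+\sum_{r\le t}\frac{d\|b_{k,r}\|_F^2}{\nu_r^2}.\tag{A.5}$$

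**Lemma A.2** (decoupling). *Fix $j,k,t$. Let $\Xi$ list all $v_i$ with $i\ne k$, all $u_i$ with $i\notin J\cup\{k\}$, and $u_j$ if $j\ne k$. There is a random sequence $G^\circ=(G_r^\circ)_{r\le t}$, with $(\Xi,G^\circ)$ independent of $(u_k,v_k)$, such that for all $n>0$ and measurable $\mathcal A$,*

$$\Pr\big((u_k,v_k,\Xi,(G_{k,r})_{r\le t})\in\mathcal A,\ \kappa_{k,t}\le L+n,\ \mathcal E\big)\le e^{n/2}\Pr\big((u_k,v_k,\Xi,G^\circ)\in\mathcal A\big)^{1/2}.$$

*Proof.* Apply Lemma A.1 with $J'=J\setminus\{j,k\}$. On its exceptional event, set $G^\circ=0$. Otherwise, condition on $(u_k,v_k,\Xi,Y')$.

The surrogate depends on $(u_i)_{i\in J'}$ only through $Y$. Moreover, $Y_r$ cancels in the definition of $b_{k,r}$. So $b_{k,r}$ is a function of $Z_0,\dots,Z_{r-1}$. Solving (A.5) recursively gives

$$(G_{k,r})_{r\le t}=\Psi\big(\Xi,Y',(Z_r+b_{k,r}/\nu_r)_{r\le t}\big)$$

for a map $\Psi$ that does not involve $(u_k,v_k)$. Define $G^\circ=\Psi(\Xi,Y',Z)$.

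Put $\hat b_r=\mathbf 1\{\kappa_{k,r}\le L+n\}\,b_{k,r}/\nu_r$, so that $d\sum_r\|\hat b_r\|_F^2\le n$. Let

$$\xi=\exp\Big(-d\sum_{r\le t}\langle\hat b_r,Z_r\rangle-\frac d2\sum_{r\le t}\|\hat b_r\|_F^2\Big).$$

Successive Gaussian integration shows that $Z+\hat b$ has, under the measure with density $\xi$, the original law of $Z$. It also gives $\mathbb E\xi^{-1}\le e^n$.

The event in the statement is contained in $\mathcal B=\{(u_k,v_k,\Xi,\Psi(\Xi,Y',Z+\hat b))\in\mathcal A\}$. Cauchy–Schwarz gives $\Pr(\mathcal B)\le(\mathbb E\,\xi\mathbf 1_{\mathcal B})^{1/2}(\mathbb E\,\xi^{-1})^{1/2}$. Averaging over the conditioning proves the claim. ∎

### A.4 Resolvent concentration

Fix $k,t$ and drop these indices. For $y>0$ define

$$R=R(y)=\left(\begin{bmatrix}0&G_{k,t}\\G_{k,t}^\top&0\end{bmatrix}-\mathrm iy\right)^{-1},\qquad m=\frac{y\|R\|_F^2}{2d}=\frac1d\sum_l\frac y{s_l(G_{k,t})^2+y^2}.$$

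Define $\widetilde R$ and $\tilde m$ in the same way from $\widetilde G_t$. Write $\bar u_i=(u_i,0)$, $\bar v_i=(0,v_i)$, $E=E_k=[\bar u_k\ \bar v_k]$ and $\zeta=\kappa\|R\|_F/d$.

**Proposition A.3.** *With high probability, the following hold for all $j,k$, all $t,r<T$, all $y>0$, and all $x\in\{\bar u_i,\bar v_i:i\ne k\}$:*

$$|u_j^\top h_t(G_{k,t})v_k|\lesssim\sqrt{\kappa/d},\tag{R0}$$

$$\|E^\top Rx\|\lesssim\sqrt{\kappa/d}\,\|Rx\|,\tag{R1}$$

$$\|RE\|\lesssim\sqrt{\kappa/d}\,\|R\|_F,\qquad\|E^\top RE-\mathrm imI_2\|\lesssim\zeta,\tag{R2}$$

$$\sum_{i\notin J\cup\{k\}}a_i^r\big(\|E^\top R\bar u_i\|^4+\|E^\top R\bar v_i\|^4\big)\lesssim\Big(1+\frac{\kappa^2}d\Big)\frac{d_r\omega_r}{d^2}\|R\|^4.\tag{R3}$$

*Proof.* First hold $G_{k,t}$ and $\Xi$ fixed, subject to the bounds of Section A.1. Let $(u_k,v_k)$ be independent Gaussian vectors, and replace $\kappa$ by a number $n\ge L$. We only count failures on which $\|E\|\le2$.

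For fixed $y$, each inequality fails with probability at most $e^{-Mn}$, for any desired constant $M$. For (R0) and (R1) this is a Gaussian tail bound. For (R2) it follows from Gaussian concentration and the Hanson–Wright inequality, since $\mathbb E[E^\top RE]=\mathrm imI_2$.

For (R3), consider $z\mapsto(\sum_ia_i^r\langle Qu_i,z\rangle^4)^{1/4}$, where $Q$ is a real contraction and $z\sim\mathcal N(0,I/d)$. Its mean is $O((d_r\omega_r/d^2)^{1/4})$. By (A.3), its Lipschitz constant is $O((d_r\omega_r/d)^{1/4})$. Apply Gaussian concentration to the real and imaginary parts of each block of $R/\|R\|$, and repeat with $v_i$ in place of $u_i$.

We next make the bounds uniform in $y$. Let $x_l$ be the eigenvalues of the symmetric matrix defining $R$, and consider a nonzero vector $(c_l/(x_l-\mathrm iy))_l$. The set of $y$ on which a given coordinate has largest modulus is an interval, because the defining inequalities are linear in $y^2$. On this interval, the ratio of any other coordinate to that one is a Möbius function of $y$ with values in the unit disc. Its path therefore has length at most $2\pi$.

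It follows that $\operatorname{poly}(d)$ values of $y$ approximate all these vectors, up to a scalar factor, with relative error $d^{-2}$. Apply this to $R$ and to each $Rx$. The inequalities are homogeneous in $R$ when $\mathrm imI_2$ is read as $\mathbb E[E^\top RE]$, and they absorb errors of this size. The total failure probability is thus at most $e^{-20n}$.

By Lemma A.2, for the actual matrices, failure at level $n$ together with $\lceil\kappa\rceil=n$ has probability at most $e^{-9n}$. Sum over $j,k,t$ and the integers $n\ge L$. ∎

## Appendix B. Adding the Item Back

With $y=\sqrt{\lambda^2+s^2}$, we have

$$h_\lambda(x)=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{x-\mathrm iy}\,ds.\tag{B.1}$$

Thus $\Delta$ is the upper right block of $\frac2\pi\int_0^\infty\operatorname{Re}(\widetilde R-R)\,ds$.

### B.1 The rank-one update

**Lemma B.1.** *Let $w>0$ and $g=(w^{-2}+m^2)^{-1/2}$. There is a constant $c_0>0$ such that, at each $y$ where $g\zeta\le c_0$:*

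- *(a) $\|R\|_F\le2\|\widetilde R\|_F$, $\|\widetilde RE\|\le2\|RE\|$, and $\|Rx\|\le2\|\widetilde Rx\|$ for $x$ as in (R1).*
- *(b) $\|\widetilde R-R\|_F\lesssim g\|RE\|^2$, and $|z^\top(\widetilde R-R)z'|\lesssim g\|E^\top Rz\|\|E^\top Rz'\|$ for all $z,z'$.*
- *(c) $\bar u_k^\top(\widetilde R-R)\bar v_k=\dfrac{wm^2}{1+w^2m^2}+O\big(g\zeta(m+\zeta)\big)$.*

*Proof.* Let $P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $F=E^\top RE$. Woodbury's identity gives

$$\widetilde R-R=-RE\,\Gamma E^\top R,\qquad\Gamma=(P/w+F)^{-1}.$$

The matrix $\Gamma_0=(P/w+\mathrm imI)^{-1}=g^2(P/w-\mathrm imI)$ has norm $g$. By (R2), $\|\Gamma\|\le2g$ and $\|\Gamma-\Gamma_0\|\lesssim g^2\zeta$. This proves (b).

By (R1) and (R2), $\|\widetilde R-R\|_F\lesssim g\zeta\|R\|_F$ and $\|(\widetilde R-R)x\|\lesssim g\zeta\|Rx\|$. Together with $\widetilde RE=RE\,\Gamma P/w$ and $g\le w$, these give (a).

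Finally, $gm\le1$ implies $-F\Gamma F=m^2\Gamma_0+O(g\zeta(m+\zeta))$. The upper right entry gives (c). ∎

Put $\varepsilon=1/(11L)$. Let $\vartheta=1$ in the stabilized case and $\vartheta=L^4\beta^{\alpha-1/2}$ in the polar case. We write $(\mathrm U_t)$ for the following bounds on $w,\mu,\Delta$ at step $t$, for every $k$:

$$\min\{1,w/\bar\lambda_t\}\prec\mu\lesssim\vartheta w/\bar\lambda_t,\tag{U1}$$

$$\|\Delta\|_F\prec L\mu,\qquad|u_j^\top\Delta v_k|\le d^{-1/4}\mu\quad(j\ne k),\tag{U2}$$

$$\eta|u_j^\top\Delta v_i|\le\varepsilon(1+S_{i,t})/T\quad(i,j\ne k),\tag{U3}$$

$$\sum_{\substack{i\notin J\cup\{k\}\\i\text{ active at }t}}a_i^r(u_i^\top\Delta v_i)^2\prec L^2\mu^2\frac{d_r\omega_r}{d^2}\quad(r<T).\tag{U4}$$

**Proposition B.2.** *Work on the events of Appendix A and, in the polar case, of Lemma B.3 below. Suppose that for all $k$ we have $S_{k,t}\ge0$ and*

$$\kappa_{k,t}\prec TL^3(1+S_{k,t})^2,\qquad s_{\lceil d/3\rceil}(\widetilde G_t)\prec\sqrt L\,\sigma_t,\qquad w_{k,t}\prec\omega_t\ \text{ if }t\ge1.\tag{H}$$

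*Then $(\mathrm U_t)$ holds. In the stabilized case, its constants do not depend on $\beta$, $K$ or the constants in (H).*

If $w=0$ the bounds are trivial. So we may assume that $w>0$, and hence that $k$ is active.

### B.2 Proof of Proposition B.2 in the stabilized case

For large $d$, (H) and (A.1) give $\kappa\le L^6$ and $s_{\lceil d/3\rceil}(\widetilde G_t)\le\lambda$. By interlacing, $1/(4y)\le m\le1/y$ for $y\ge\lambda$. Hence $g\lesssim\min\{w,y\}$ and $\zeta\lesssim\kappa/(y\sqrt d)$, so Lemma B.1 applies throughout the integral.

Since $w\le1$ and $\lambda\ge1/N$,

$$\mathcal I:=\int_0^\infty gy^{-2}\,ds\lesssim Lh_\lambda(w).$$

The main term in Lemma B.1(c) lies between $\frac1{16}w/(y^2+w^2)$ and $w/(y^2+w^2)$. Its integral is therefore of order $h_\lambda(w)$. The error integrates to $O(\kappa\mathcal I/\sqrt d)$. Thus $\mu\asymp h_\lambda(w)$, which is (U1).

Lemma B.1(b), (R1) and $\|R\|\le1/y$ give, for $i,j\ne k$,

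$$\|\Delta\|_F\lesssim\mathcal I,\qquad|u_j^\top\Delta v_k|\lesssim\sqrt{\kappa/d}\,\mathcal I,\qquad|u_j^\top\Delta v_i|\lesssim\kappa\mathcal I/d.$$

These imply (U2) and (U3). By Lemma B.1(b), Minkowski's inequality and (R3), the square root of the sum in (U4) is $O(\mathcal I\sqrt{d_r\omega_r}/d)$. ∎

### B.3 Small singular values

Let $Z$ be $d\times d$ with i.i.d. $\mathcal N(0,1/d)$ entries. We use two known results.

- For any fixed matrix $M$ and $\nu,\delta>0$, $\Pr(s_d(M+\nu Z)\le\delta\nu/d)\le2.35\,\delta$ [17, Theorem 3.3].
- For $1\le\ell\le d/2$, $\Pr(s_{d-\ell+1}(Z)>C\ell/d)\le Ce^{-c\ell^2}$ [18, Theorem 1.2].

**Lemma B.3.** *In the polar case, with high probability, for all $t<T$ and $y>0$,*

$$s_d(\widetilde G_t)\ge\frac{\nu_t}{dL},\qquad\tilde m(y)\lesssim\frac{L^3}{\nu_t}.$$

*At $t=0$, also $\tilde m(y)\gtrsim1/(\sigma_0+y)$ for $y\ge L^2\sigma_0/d$.*

*Proof.* By Lemma A.1 with $J'=J$, we can write $\widetilde G_t=M+\nu Z$, with $\nu=\nu_t$ and $Z$ independent of $M$. The first bound follows from [17].

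For the second, take $\nu/d\le y\le\nu/2$ and $\ell=\lceil dy/\nu\rceil+1$. Let $H$ consist of the first $d-\ell$ columns of $\widetilde G_t$. The trace of $(H^\top H)^{-1}$ is the sum, over columns, of the inverse squared distance to the span of the other columns. Each squared distance stochastically dominates $\nu^2\chi^2_{\ell+1}/d$. By interlacing,

$$\mathbb E\,\tilde m(y)\le\frac\ell{dy}+\frac yd\,\mathbb E\operatorname{tr}(H^\top H)^{-1}\le\frac\ell{dy}+\frac{dy}{\nu^2(\ell-1)}\lesssim\frac1\nu.$$

Markov's inequality at $O(L)$ dyadic values of $y$ gives $\tilde m\lesssim L^2/\nu$ on this range, with probability $1-O(1/L)$. For larger $y$, use $\tilde m\le1/y$. For smaller $y$, the bound on $s_d$ gives $\tilde m(y)\lesssim L\,\tilde m(\nu/d)$, term by term.

For the last claim, condition on all the $v_i$. Then $\widetilde G_0=[u_1\cdots u_N]Q$ for a fixed $N\times d$ matrix $Q$ of rank $d$. So $\widetilde G_0$ has the law of $Z\Sigma^{1/2}$, where $\Sigma=Q^\top Q$.

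Up to a matrix of rank at most $d/4+1$, the nonzero rows of $Q$ are $q_i^0v_i^\top$ with $i>d/4$. By (A.3), $\Sigma^{1/2}$ has at least $d/2$ eigenvalues of size $O(\sigma_0)$. Let $\Pi$ project onto their eigenvectors.

The span of the last $\lfloor d/8\rfloor$ right singular vectors of $Z$ is uniformly distributed. With high probability, $\|\Pi x\|\gtrsim\|x\|$ throughout that span, and hence $\|\Sigma^{-1/2}x\|\gtrsim\|x\|/\sigma_0$. By the min-max principle and [18],

$$s_{d-\ell+1}(\widetilde G_0)\lesssim\sigma_0\ell/d\qquad(L\le\ell\le d/8).$$

Taking $\ell=\lfloor\min\{dy/\sigma_0,d/8\}\rfloor$ gives $\tilde m(y)\gtrsim\ell/(dy)\gtrsim1/(\sigma_0+y)$. ∎

### B.4 Proof of Proposition B.2 in the polar case

Write $\sigma=\sigma_t$, and define

$$\varphi(y)=\frac1{(\sigma+y)(\sigma/d+y)},\qquad\bar g(y)=\min\{w,\sigma+y\},\qquad\mu_*=\min\{1,w/\sigma\}.$$

Then $\sqrt{\varphi/d}\le1/(\sigma+y)\le\sqrt\varphi$. Since $\bar g\varphi$ is decreasing and $y\ge s$,

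$$\int_0^\infty\bar g\varphi\,ds\lesssim L\mu_*.\tag{B.2}$$

Lemma B.3 and $\tilde m\le1/y$ give, for all $y>0$,

$$\|\widetilde R\|\prec(\sigma/d+y)^{-1},\qquad\|\widetilde R\|_F^2\prec d\varphi.\tag{B.3}$$

For $y<\sigma/d$, the second bound follows by comparison with $y=\sigma/d$, using the bound on $s_d$. Note also that $\kappa\prec1$ for active items.

**Step 1: where Lemma B.1 applies.** Choose large constants $C_1,C_2$, independent of $A$.

Suppose first that $w\le\sigma L^{-C_1}$, and set $y_1=0$. At any $y$ where $\|R\|_F\le3\|\widetilde R\|_F$, (B.3) gives $g\zeta\prec w/\sigma$, and so $g\zeta\le c_0$. Lemma B.1(a) then improves the factor $3$ to $2$. The ratio $\|R\|_F/\|\widetilde R\|_F$ is continuous and tends to $1$ as $y\to\infty$. Therefore Lemma B.1 applies for all $y>0$.

Suppose instead that $w>\sigma L^{-C_1}$. Then $t=0$, because for $t\ge1$ the ratio $w/\sigma\prec\sqrt{d/d_t}$ is polynomially small. Set $y_1=\sigma L^{C_2}/d$. Interlacing gives $|m-\tilde m|\le1/(dy)$. For $y\ge y_1$, Lemma B.3 therefore yields $m\gtrsim1/(\sigma+y)$, and

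$$g\zeta\le\zeta/m=\kappa\sqrt{2/(dym)}\le c_0.$$

In both cases, for $y>y_1$, we obtain

$$g\lesssim\bar g,\quad m\le4\tilde m,\quad\zeta\prec\sqrt{\varphi/d},\quad\|RE\|\prec\sqrt\varphi,\quad\|E^\top RE\|\lesssim m+\zeta\prec\frac1{\sigma+y}.\tag{B.4}$$

**Step 2: a bound for every item.** For all $i$ and $y>0$,

$$\|\widetilde RE_i\|\prec(1+S_{i,t})\sqrt\varphi.\tag{B.5}$$

If $w_{i,t}=0$, this follows from (R2) for item $i$, (H) and (B.3). Otherwise, Step 1 for item $i$ and Lemma B.1(a) prove it above that item's cutoff $y_1$. Below the cutoff, use

$$\|\widetilde R(y)E_i\|\le\big(1+y_1/s_d(\widetilde G_t)\big)\|\widetilde R(y_1)E_i\|.$$

**Step 3: the range $y>y_1$.** Lemma B.1, (R1) and (B.3)–(B.5) give the following bounds on the integrands, in the sense of $\prec$. Here $i,j\ne k$.

| Quantity | Integrand bound |
|---|---|
| $\Delta$, in Frobenius norm | $\bar g\varphi$ |
| error term in $\mu$ | $\bar g\sqrt{\varphi/d}\,(\sigma+y)^{-1}\le\bar g\varphi/\sqrt d$ |
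| $u_j^\top\Delta v_k$ | $\bar g\,d^{-1/2}(\sigma/d+y)^{-1}(\sigma+y)^{-1}=\bar g\varphi/\sqrt d$ |
| $u_j^\top\Delta v_i$ | $\bar g\,d^{-1}\sqrt{d\varphi}\,(1+S_{i,t})\sqrt\varphi=(1+S_{i,t})\bar g\varphi/\sqrt d$ |
| $u_i^\top\Delta v_i$, $i$ active | $\bar g\varphi/d$ |

Each is integrated using (B.2).

Consider the main term in Lemma B.1(c). By (H), $m\ge1/(4y)$ once $y\ge L^C\sigma$, for some $C$. Since $\lambda\le L\sigma$, the integral of the main term is $\succ\mu_*$. Since $m\lesssim\min\{L^3/\nu_t,1/y\}$, this integral is also $O(wL^3/\nu_t)=O(\vartheta w/\bar\lambda_t)$.

**Step 4: the range $y\le y_1$.** This range occurs only when $t=0$ and $\mu_*\succ1$. Its contribution to (B.1) is a function $f$ satisfying

$$|f(x)|\lesssim\frac{y_1}{|x|+y_1}\lesssim y_1\int_{y_1}^\infty\frac{dy}{x^2+y^2}.$$

Let $\mathbf G$ be either of the symmetric matrices defining $R$ and $\widetilde R$. Then $\|f(\mathbf G)\|_F\prec y_1\sqrt{d\varphi(y_1)}\prec1$.

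All $S_{i,0}$ vanish. So (B.4), (B.5) and Lemma B.1(a) give $\|Rz\|+\|\widetilde Rz\|\prec\sqrt\varphi$ for $y>y_1$ and every $z\in\{\bar u_i,\bar v_i:i\in[N]\}$. Hence

$$z^\top|f|(\mathbf G)z\prec y_1\int_{y_1}^\infty\varphi\,dy\prec1/d.$$

By Cauchy–Schwarz, this range contributes $\prec\mu_*/d$ to every $u_j^\top\Delta v_i$, including those with $i=k$ or $j=k$.

Steps 3 and 4 prove (U1), (U2) and (U4). They also give $\eta|u_j^\top\Delta v_i|\prec L^{-A}(1+S_{i,t})$ for $i,j\ne k$, which is (U3) for large $A$. ∎

## Appendix C. Proofs of the Main Results

Let $(\mathrm I_t)$ denote the statement

$$|u_j^\top\widetilde W_tv_k-\delta_{jk}S_{k,t}|\le\varepsilon(1+S_{k,t})\quad\text{for all }j,k.$$

For active $k$ the right side is at most $1$. By (U1), each $S_{k,t}$ is nondecreasing in $t$ as long as the update bounds hold.

### C.1 Residual weights and curvature

**Lemma C.1.** *Let $1\le t\le T$, and assume $(\mathrm I_r)$ and $(\mathrm U_r)$ for $r<t$. Put $\rho_i=\min\{1,Ne^{-S_{i,t}}\}$.*

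- *(a) $S_{i,t}\lesssim\vartheta L(p_i+L/B)/\omega_t$ for all $i$.*
- *(b) The items of $J_{<t}$ are saturated at time $t$. The other items of $J$ have $S_{i,t}\le\log d$.*
- *(c) If $i$ is active at time $t$, then $p_i\rho_i\prec\omega_t$. If also $t<T$, then $q_i^t\rho_i\prec a_i^t$.*

*Proof.* (a) By (U1) and (A.1), $S_{i,t}\lesssim\vartheta L\sum_{r<t}q_i^r/\omega_{r+1}$. Apply (A.2) and sum the geometric series.

(b) For $i\in J_r$ with $r\ge t$, part (a) gives $S_{i,t}\lesssim\vartheta\beta^{-\alpha}L$. This is at most $\log d$ by the choice of $\beta$.

For $i\in J_r$ with $r<t$, the same bound shows that $i$ is active at time $r$. So $w_{i,r}=q_i^r\asymp\beta^{-\alpha}\omega_r$, and (U1) gives

$$\eta\mu_{i,r}\succ\min\Big\{\eta,\ L\Big(\frac{d_{r+1}}{\beta d_r}\Big)^\alpha\Big\}.$$

This forces $\eta\mu_{i,r}>10L$. In the stabilized case we use that $K/\beta$ is large. In the polar case, $d_{r+1}/d_r$ is at least a positive power of $d$.

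(c) The item is also active at time $t-1$, and it lies outside $J_{<t}$. By $(\mathrm I_{t-1})$, we have $w_{i,t-1}\gtrsim q_i^{t-1}\rho_i$. On the other hand, $\eta\mu_{i,t-1}\le10L$ and (U1) give $w_{i,t-1}\prec L\bar\lambda_{t-1}/\eta=\omega_t$. Both claims now follow from (A.2), $L/B\le\omega_t$ and $\rho_i\le1$. ∎

We record two consequences. Let $\mathcal V\subseteq[N]$ have at least $N/2$ elements, and let $i\in\mathcal V\cup(J\setminus J_{<t})$. Suppose that

$$|u_j^\top Wv_i-\delta_{ij}S_{i,t}|\le1+2\varepsilon(1+S_{i,t})\qquad(j\in\mathcal V).\tag{C.1}$$

Then the softmax $\pi(\cdot\mid i)$ of these logits over $\mathcal V$ satisfies, for $j\ne i$,

$$\pi(j\mid i)\lesssim\rho_i/N\quad\text{if $i$ is active},\qquad\pi(j\mid i)\le N^{-9}\quad\text{if $i$ is saturated}.\tag{C.2}$$

Indeed, for an active item the errors in (C.1) are at most $3$, and $\rho_i=1$ if $i\notin\mathcal V$. A saturated item belongs to $\mathcal V$ and has margin at least $0.9S_{i,t}$.

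Now let $t<T$, and let $\mathcal H$ be the Hessian at $W$ of $\sum_iq_i^t\log\sum_{j\in\mathcal V}e^{u_j^\top Wv_i}$, summed over any set of such $i$. Its quadratic form is $\sum_iq_i^t\operatorname{Var}_{j\sim\pi(\cdot\mid i)}(u_j^\top Xv_i)$.

Bound each variance by the second moment about $u_i^\top Xv_i$ if $i\in\mathcal V$, and about zero otherwise. Then (C.2), Lemma C.1(c) and Section A.1 give

$$\langle X,\mathcal HX\rangle\prec\sum_{i\in\mathcal V\text{ active}}a_i^t(u_i^\top Xv_i)^2+\frac{d_t\omega_t}{d^2}\|X\|_F^2\lesssim L\omega_t\|X\|_F^2.\tag{C.3}$$

The second term bounds $d^{-1}\sum_ia_i^t\|Xv_i\|^2$. It also absorbs the $O(N^{-8})\|X\|_F^2$ contribution of the saturated items.

### C.2 Closing the induction

**Proposition C.2.** *With high probability, $(\mathrm I_t)$ holds for $t\le T$ and $(\mathrm U_t)$ holds for $t<T$. Moreover,*

$$d\|b_{k,t}\|_F^2/\sigma_t^2\prec L^3S_{k,t}^2+d/d_1.\tag{C.4}$$

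*Proof.* On the events already established, the argument is deterministic. The statement $(\mathrm I_0)$ is trivial. Assume $(\mathrm I_r)$ for $r\le t$ and $(\mathrm U_r)$ for $r<t$. We verify (H).

**The spectrum.** At $t=0$, the matrix $\widetilde G_0$ differs from $\sum_{i>d/4}q_i^0u_iv_i^\top$ by a matrix of rank at most $d/4+1$. This sum has norm $O(\sigma_0)$, by (A.3) and Cauchy–Schwarz.

For $t\ge1$, (C.2) and Lemma C.1(c) give $w_{k,t}\prec\omega_t$. Also,

$$\langle\widetilde G_t,X\rangle=\sum_{i\notin J_{<t}}\sum_{j\ne i}q_i^t\tilde p_t(j\mid i)(u_i-u_j)^\top Xv_i.$$

The weights in this sum total $\prec d_t\omega_t$. Cauchy–Schwarz and the estimate used in (C.3) give

$$\|\widetilde G_t\|_F^2\prec d_t\omega_t\cdot L\omega_t=Ld\sigma_t^2.$$

This proves the singular value bound in (H).

**The drift.** Let $\tilde u_i=\sum_j\tilde p_t(j\mid i)u_j$. Let $\tilde u_i^{-k}$ be the same mean with $k$ removed from the softmax. By (A.5),

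$$\begin{aligned}b_{k,t}={}&\big[\nabla\Phi_{k,t}(W_{k,t})-\nabla\Phi_{k,t}(\widetilde W_t)\big]+\sum_{i\notin J_{<t}\cup\{k\}}q_i^t(\tilde u_i^{-k}-\tilde u_i)v_i^\top\\&+\big[\mathbf 1\{k\notin J_{<t}\}q_k^t(u_k-\tilde u_k)-w_{k,t}u_k\big]v_k^\top.\end{aligned}$$

The first term vanishes at $t=0$. For $t\ge1$, put $D=\widetilde W_t-W_{k,t}=\eta\sum_{r<t}\Delta_{k,r}$. By (U3) and $(\mathrm I_t)$, condition (C.1) holds for $i,j\ne k$ along the segment between these two matrices.

Let $\mathcal H$ be the average Hessian of $\Phi_{k,t}$ on that segment. By (C.3), (U2), (U4) and the triangle inequality,

$$\langle D,\mathcal HD\rangle\prec L^2S_{k,t}^2\,d_t\omega_t/d^2.$$

Since $\mathcal H$ is positive semidefinite,

$$\|\mathcal HD\|_F^2\le\|\mathcal H\|\langle D,\mathcal HD\rangle\prec L^3S_{k,t}^2\,\sigma_t^2/d.$$

The second term has norm $O(1/N)$, because $\|\tilde u_i^{-k}-\tilde u_i\|\lesssim\tilde p_t(k\mid i)\lesssim1/N$.

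The third term is $O(N^{-8})$ if $k$ is saturated. If $k$ is active, it equals $-q_k^t\sum_{j\ne k}\tilde p_t(j\mid k)u_jv_k^\top$. At $t=0$, its norm is $O(N^{-1/2})=O(\sigma_0/d)$. For $t\ge1$, its norm is

$$\prec\sqrt{N/d}\cdot\omega_t/\sqrt N=\sigma_t/\sqrt{d_t}.$$

Together with (A.1), these three estimates prove (C.4). Summing over the steps gives the bound on $\kappa_{k,t}$ in (H). Proposition B.2 now gives $(\mathrm U_t)$.

**The logits.** Write

$$u_j^\top\widetilde W_{t+1}v_k=\eta\sum_{r\le t}u_j^\top h_r(G_{k,r})v_k+\eta\sum_{r\le t}u_j^\top\Delta_{k,r}v_k.$$

The second term equals $S_{k,t+1}$ if $j=k$. Otherwise its modulus is at most $d^{-1/4}S_{k,t+1}$. By (R0), the modulus of the first term is

$$\prec(TL)^{3/2}\frac\eta{\sqrt d}(1+S_{k,t}).$$

In the stabilized case the prefactor is at most $L^{-9/8}=o(\varepsilon)$. In the polar case, a large $A$ makes it $o(\varepsilon)$ even with the hidden power of $L$. This proves $(\mathrm I_{t+1})$.

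In the stabilized case, constants do not accumulate. The statement $(\mathrm I_t)$ has no implicit constant, and those in $(\mathrm U_t)$ do not depend on those in (H). ∎

### C.3 From the surrogate to the true iterates

**Lemma C.3.** *Let $\delta=\min\{\alpha-1,1\}$. With high probability, $e_t:=\|W_t-\widetilde W_t\|_F\le d^{-\delta/2}$ for all $t\le T$.*

*Proof.* We first show that

$$\|G_t(\widetilde W_t)-\widetilde G_t\|_F\prec d^{2-\delta}/N.\tag{C.5}$$

At $t=0$, the two gradients differ only in the mean of the output embeddings. The two means differ by $O((d+|J|N^{-1/2})/N)=O(d/N)$.

For $t\ge1$, the saturated items, which include $J_{<t}$, contribute $O(N^{-8})$ by (C.2). For an active item $i$, removing $J$ changes the softmax mean by

$$O\Big(\sum_{j\in J}\hat p_{\widetilde W_t}(j\mid i)\Big)=O\big(\rho_i(|J|+d)/N\big).$$

The summand $d$ accounts for $j=i$, using Lemma C.1(b). By Lemma C.1(c), the total is $\prec d_t\omega_td^2/N\le d^{3-\alpha}/N$. This proves (C.5).

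Suppose inductively that $e_t\le1/4$. Then (C.1) holds along the segment from $\widetilde W_t$ to $W_t$, with $\mathcal V=[N]$. By (C.3) and (C.5), and since $e_0=0$,

$$\|G_t(W_t)-\widetilde G_t\|_F\prec L\omega_te_t+d^{2-\delta}/N.$$

The resolvent identity and (B.1) give

$$\|h_t(G)-h_t(\widetilde G_t)\|_F\prec\chi\|G-\widetilde G_t\|_F/\bar\lambda_t.$$

Here $\chi=1$ in the stabilized case. In the polar case $\chi=d$, by Lemma B.3, provided that $\|G-\widetilde G_t\|\le s_d(\widetilde G_t)/2$. Therefore

$$\omega_{t+1}e_{t+1}\prec\chi L^2\big(\omega_te_t+d^{2-\delta}/N\big).$$

Since $T\le L^{1/4}$, iteration gives

$$e_{t+1}\le d^{o(1)}\chi^Td^{2\alpha+2-\delta}/N\le d^{-\delta/2}.$$

In the polar case, the same calculation bounds $\eta\|G_t(W_t)-\widetilde G_t\|_F/s_d(\widetilde G_t)$ by $d^{-\delta/2}$. So the proviso holds at each step. ∎

### C.4 Proof of Theorems 4.1 and 4.4

By Proposition C.2 and Lemma C.3, $W_t$ satisfies (C.1) with $\mathcal V=[N]$.

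**Conclusion 1.** For an active item, (C.2) and Lemma C.1(c) give

$$1-\hat p_t(i\mid i)\lesssim\rho_i\prec\omega_t/p_i\asymp(i/d_t)^\alpha.$$

For a saturated item, the left side is at most $N^{-8}$.

**Conclusion 2.** Lemma C.1(a) gives $S_{i,t}\le L/3$ for $i\ge Cd_t$. In the stabilized case we take $C$ and $K$ large, and in the polar case $C'$ and $A$ large. Hence $\hat p_t(i\mid i)\lesssim N^{-2/3}$.

**Conclusion 3.** An active item has loss at most $\log(1+O(Ne^{-S_{i,t}}))\lesssim L\rho_i$. A saturated item has loss $O(N^{-8})$. Thus

$$\mathcal L(W_t)\prec L\sum_i\min\{p_i,\omega_t\}\lesssim Ld_t^{1-\alpha}.$$

Conclusion 2 gives the matching bound $\mathcal L(W_t)\ge\frac L2\sum_{i\ge Cd_t}p_i$.

**Failure of recovery in the polar case.** Fix $k\ge L^{2A}d_t$ and write $W=W_{k,t}$. Lemma C.1(a) gives $S_{k,t}\prec L^{-2A}$. By (U2), (C.4) and Lemma C.3, for large $A$,

$$\|W_t-W\|_F\prec L^{-2A},\qquad\kappa_{k,t-1}\le L+1.$$

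Every item $i\le d$ has $S_{i,t}\succ\eta$, by (U1) at the first step. Since $\|\sum_{i\le d}v_iv_i^\top\|\lesssim1$, it follows from $(\mathrm I_t)$ that $\|W\|_F\succ\eta\sqrt d$. Also, $\|W\|\le T\eta$.

If $(u_k,v_k)$ is independent of a matrix $W$ with these two properties, then with probability $1-o(1)$,

$$\|Wv_k\|\ge\frac{\|W\|_F}{2\sqrt d},\qquad u_k^\top Wv_k\le\frac12\sqrt{L/d}\,\|Wv_k\|.$$

Lemma A.2 with $n=1$ transfers this conclusion to $W=W_{k,t}$.

With high probability, for every unit vector $x$, at least two indices $j$ satisfy $\langle u_j,x\rangle\ge0.9\sqrt{L/d}$. Indeed, for fixed $x$, the number of indices exceeding $\sqrt{L/d}$ is binomial with mean $\gtrsim\sqrt{N/L}\gg d\log d$. A union bound over a $1/d$-net gives the claim.

So under $W$ some $j\ne k$ beats $k$ by at least $0.4\sqrt{L/d}\,\|Wv_k\|\succ L^{-A}$. For large $A$, this exceeds the change caused by replacing $W$ with $W_t$. ∎

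### C.5 Proofs of the corollaries

*Proof of Corollary 4.2.* Put $d_B=(B/(KL))^{1/\alpha}$.

Suppose first that $d_B\ge K^Td$, and set $d_t=\min\{d_t^\star,K^{t-T}d_B\}$. Both terms grow by a factor of at least $K$ per step. If $d_t=d_t^\star$, then $d_{t+1}\le d^\star_{t+1}$. Otherwise $d_{t+1}\le Kd_t\le d_\infty^{1-\theta}d_t^\theta$. So the sequence is admissible, and Theorem 4.1 applies.

Now suppose that $d_B<K^Td$. Set $d_t=d_B$ for $t\ge1$, and take

$$\omega=d_B^{-\alpha}\gtrsim d^{-\alpha}+L/B,\qquad\lambda_0=\eta\omega/L,\qquad\lambda_t=L^2\lambda_0\quad(t\ge1).$$

No reserved blocks are needed. Use $\widetilde G_0=\sum_iq_i^0u_iv_i^\top$ and $w_{k,0}=q_k^0$. Then $G_{k,0}$ is independent of $(u_k,v_k)$, so (R0)–(R2) hold with $\kappa=L$.

By (A.2) and (A.3), $s_{\lceil d/3\rceil}(\widetilde G_0)\lesssim\omega=o(\lambda_0)$. Section B.2 therefore gives (U1) and (U2). As before, $(\mathrm I_1)$ and Lemma C.1(c) follow, with $\omega_1=\omega$. Restoring the centering term changes the first iterate by $O(\eta N^{-1/2}/\lambda_0)=o(1)$.

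The weights $\min\{q_i^t,\omega\}$ sum to $O(d\omega)$. As long as $\|W_t-\widetilde W_1\|\le1/4$, the bound (C.2) holds with the signals $S_{i,1}$. For unit vectors $x,z$, Cauchy–Schwarz and (A.3) then give

$$|x^\top G_t(W_t)z|=\Big|\sum_i\sum_{j\ne i}q_i^t\hat p_t(j\mid i)\langle u_i-u_j,x\rangle\langle v_i,z\rangle\Big|\lesssim\omega.$$

Each later step thus has operator norm $O(\eta\omega/\lambda_t)=O(1/L)$, and the condition persists for all $t\le T$. Conclusion 1 and the upper bound on the loss follow as in Section C.4.

In both cases, multiplying the $d_t$ by a small constant gives the stated recovery range. ∎

*Proof of Corollary 4.3.* Here $d_\infty=d^2/L^{10}$. Let $T$ be the first index with $d_T^\star>d_\infty/K^{2\alpha}$. For $t<T$,

$$d_{t+1}^\star/d_t^\star=(d_\infty/d_t^\star)^{1/(2\alpha)}\ge K,$$

so the sequence is admissible. Since $\log(d_\infty/d_t^\star)=\theta^t\log(d_\infty/d)$,

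$$T=\frac{\log\log d}{\log(1/\theta)}+O(1)\le2\alpha\log\log d+O(1).$$

Finally, $B\ge d^{2\alpha}\ge KL(d_T^\star)^\alpha$, so Theorem 4.1 applies. ∎
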